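\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage[title]{appendix}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\V}{\mathcal{V}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{An Almost Uniformly Most Powerful Test for Mediation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that a single test for mediation comes close to the best power attainable, at every alternative and for chains of any length. Write the $K$ independent $p$-values of the links in binary and add them without carry. The result is an exact $p$-value. Its level-$\alpha$ test is at least as powerful as every valid level-$\alpha/2$ test, including tests designed for the true alternative. This holds for all $K$, all $\alpha$ and all alternatives with nonincreasing $p$-value densities. In the Gaussian model the comparison covers all invariant similar tests. Randomization lowers the factor $2$ to $2\ln 2$. It cannot be lowered below $9/8$, which is the exact constant for one mediator. For an arbitrary network of pathways we determine, within a factor $2$, the smallest size of a test that matches the power of all level-$\alpha$ tests. It depends only on the number of links in the largest minimal cut.
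\end{abstract}

\section{Introduction}

This paper asks how much power is lost in testing for mediation because the effects are unknown, and finds that the loss is small. With one mediator the model is
\[
M=\theta_1X+v,\qquad Y=\tau X+\theta_2M+u,
\]
and there is no mediation if $\theta_1\theta_2=0$. A chain $X\to M_1\to\cdots\to M_{K-1}\to Y$ has $K$ links and leads to
\begin{equation}\label{eq:H0}
H_0:\ \theta_1\theta_2\cdots\theta_K=0 .
\end{equation}
In a recursive model the $K$ $t$-statistics are asymptotically independent and normal. The same problem arises when an effect has to be present in each of $K$ independent studies. The likelihood ratio (LR) test rejects when all $K$ $p$-values are below $\alpha$. Near the origin its power is about $\alpha^K$.

\citet{vGvG} study $K=2$. They show that a similar test with a monotone boundary exists exactly when $1/\alpha$ is an integer, and they construct a nearly similar test by numerical optimization. They also compute a power envelope, by solving a large optimization problem at each point of a grid of alternatives, and find that their $5\%$ test lies within $0.00614$ of it. One test is therefore almost best everywhere. That finding is numerical and concerns one level and one mediator. For $K=3$ they meet the curse of dimensionality and propose a test without a power guarantee.

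\citet{MC} obtain the same exact test and show that it is minimax, which here means that its power is never below $\alpha$. They construct similar tests for three links from Latin squares and leave open how these compare in power. \citet{HGG} give a simpler nearly similar test that yields $p$-values. All these critical regions go back to \citet{Leh}, \citet{NS} and \citet{Ber}, and regions of this kind were criticized by \citet{PW}. We know of no earlier result showing that one test is close to the envelope at all alternatives. For the global null, that all effects vanish, it is classical that there is no best way to combine $p$-values \citep{Bir}.

We make two main contributions. The first concerns chains. The proposed test is:
\begin{enumerate}
\item Compute the two-sided $p$-values $p_1,\dots,p_K$ of the links.
\item Write them in binary and add them digit by digit modulo $2$. Call the result $P$.
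\item Reject if $P\le\alpha$.
\end{enumerate}
Theorem \ref{th:main} shows that no valid test at level $\alpha/2$ has more power than this test, at any alternative. The factor $2$ does not depend on $K$ or $\alpha$. Theorem \ref{th:const} places the best possible factor between $9/8$ and $2\ln2\approx1.39$, and shows that it equals $9/8$ when $K=2$. For the LR test no constant factor exists.

The second contribution concerns networks, where the question is whether \emph{any} pathway from $X$ to $Y$ operates. Let $r$ be the number of links in the largest minimal cut, and put
\begin{equation}\label{eq:Lambda}
\Lambda_r(\alpha)=\alpha\sum_{j=0}^{r-1}\frac{\ln^j(1/\alpha)}{j!}.
\end{equation}
This is the probability that a product of $r$ independent uniform variables is at most $\alpha$. Theorem \ref{th:net} shows that a test matching the power of all level-$\alpha$ tests must have size at least $\Lambda_r(\alpha)$, and gives an explicit one of size at most $2\Lambda_r(\alpha)$. The number of links and the rest of the structure play no role.

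Both results use a closed-form bound on the power envelope, given in Section \ref{sec:env}. Section \ref{sec:two} shows that for one mediator and normal statistics this bound is accurate to $0.0014$ at the $5\%$ level.

Several ingredients are known. We use Khinchin's representation of decreasing densities. Addition without carry is the winning rule for Nim \citep{Bou}. For $K=3$ and $1/\alpha$ a power of two our test is a Latin square test, so its similarity is not the new point. Similar tests with $K=2$ are the capacity-constrained transport plans of \citet{KM}, and \citet{GKZ} prove that addition without carry solves a three-dimensional transport problem with the particular cost $xyz$. Rounding to a randomly scaled geometric grid is a standard device in the design of algorithms, see e.g.\ \citet{GH}.

\section{Theory}

We work with the $p$-values of the individual links.

\begin{assumption}\label{as}
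$p_1,\dots,p_K$ are independent, and $p_k$ has a nonincreasing density $f_k$ on $(0,1)$. Link $k$ is absent if $f_k\equiv1$.
\end{assumption}

The leading case is the \emph{Gaussian model} $T\sim N(\mu,I_K)$ with $p_k=2\Phi(-|T_k|)$. Then
\begin{equation}\label{eq:f}
f_k(p)=e^{-\mu_k^2/2}\cosh(\mu_k t(p)),\qquad t(p)=\Phi^{-1}(1-p/2).
\end{equation}
The assumption also holds for independent $t$, $F$ and $\chi^2$ statistics, by their monotone likelihood ratios.

Chains and networks can be treated together. Let $\C$ be a nonempty family of nonempty subsets of $\{1,\dots,K\}$, none of which contains another. We call its members \emph{cuts} and test
\[
H_0:\ \text{there is a cut } C\in\C \text{ all of whose links are absent.}
\]
For the \emph{chain} (\ref{eq:H0}) the cuts are the single links. Write
\[
q_C(p)=\prod_{k\in C}p_k,\qquad \Pi(p)=\max_{C\in\C}q_C(p),
\]
so that $\Pi(p)=\max_kp_k$ for a chain.

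A test is a measurable function $\phi:(0,1)^K\to[0,1]$, with rejection probability $\pi_\phi(f)$ at $f=(f_1,\dots,f_K)$. Its \emph{size} is the supremum of $\pi_\phi(f)$ over all $f$ that satisfy Assumption \ref{as} and $H_0$. The class of tests of size at most $\alpha$ is denoted by $\V_\alpha$, and its members are called \emph{valid} at level $\alpha$. A sufficient condition is
\begin{equation}\label{eq:cond}
\int_{(0,1)^C}\phi(p)\,dp_C\le\alpha\quad\text{for every } C\in\C \text{ and almost all values of the other } p_k .
\end{equation}

In the Gaussian model a test is called \emph{invariant} if it does not depend on the signs of the $T_k$, so that it is a function of $p$. The next lemma shows that $\V_\alpha$ contains the usual Gaussian competitors.

\begin{lemma}\label{lem:sim}
Every invariant test that is similar, or unbiased, at level $\alpha$ in the Gaussian model belongs to $\V_\alpha$.
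\end{lemma}

\begin{proof}
Unbiased tests are similar, because power is continuous and the null lies in the closure of the alternative. Fix $C$ and set $\mu_k=0$ for $k\in C$. For a similar test the integral in (\ref{eq:cond}) has expectation $\alpha$ for all values of the other means. By completeness of the normal family it equals $\alpha$ almost everywhere.
\end{proof}

\begin{definition}
A test $\phi$ \emph{dominates} $\V_\alpha$ if $\pi_\phi(f)\ge\pi_\psi(f)$ for every $\psi\in\V_\alpha$ and every alternative $f$. The infimum of the sizes of such tests is denoted by $\sigma(\alpha)$.
\end{definition}

The competitor $\psi$ may be chosen with knowledge of $f$, while $\phi$ may not. A uniformly most powerful test would give $\sigma(\alpha)=\alpha$. The ratio $\sigma(\alpha)/\alpha$ is thus the price of not knowing the alternative.

\subsection{Problems with Standard Tests}

Call a critical region $R$ \emph{monotone} if $p\in R$ and $p'\le p$ coordinatewise imply $p'\in R$. The LR and Sobel tests are of this kind. The first part of the next lemma is a version of a classical fact \citep{Leh,LM}.

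\begin{lemma}\label{lem:mono}
For a chain, a monotone critical region of size $\alpha'$ is contained in $\{\max_kp_k\le\alpha'\}$. It can dominate $\V_\alpha$ only if $\alpha'\ge\alpha^{1/K}$.
\end{lemma}

\begin{proof}
Let $x\in R$. Take $p_k$ uniform on $(0,1)$ and $p_j$ uniform on $(0,x_j)$ for $j\ne k$. The null rejection probability is at least $x_k$, so $x_k\le\alpha'$. As all $f_k$ tend to $1$, the limiting power is therefore at most $(\alpha')^K$. The constant test has power $\alpha$.
\end{proof}

With five links, a monotone region needs a size above $54\%$ to match all $5\%$ tests.

\subsection{Reduction to Boxes}

By Khinchin's theorem \citep[Section V.9]{Fel}, a variable on $(0,1)$ with nonincreasing density is distributed as $SU$, where $U$ is uniform on $(0,1)$ and $S\in(0,1]$ is independent of $U$. We may therefore write $p_k=S_kU_k$ with all $2K$ factors independent. If $F_k$ is the distribution function of $p_k$ and $f_k$ is taken right-continuous, then
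\[
G_k(s):=\Pr(S_k\le s)=F_k(s)-sf_k(s),\qquad 0<s<1 .
\]
Given $S=s$, the vector $p$ is uniform on the \emph{box} $(0,s)=\prod_k(0,s_k)$. Let $A_\phi(s)$ be the average of $\phi$ over this box. It is continuous in $s\in(0,1]^K$, and
\begin{equation}\label{eq:mix}
\pi_\phi(f)=E\,A_\phi(S).
\end{equation}
The uniform law on a box itself satisfies Assumption \ref{as}. It belongs to the null if and only if $s_k=1$ on some cut.

\section{Power Envelope}\label{sec:env}

The best test against a box is easily found, and mixing over boxes gives a bound for all alternatives. Define
\[
B_\alpha(f)=E\min\{1,\alpha/\Pi(S)\}.
\]

\begin{theorem}\label{th:env}
Every $\psi\in\V_\alpha$ satisfies $\pi_\psi(f)\le B_\alpha(f)$ for all $f$. The following are equivalent:
\begin{enumerate}
\item[(a)] $\phi$ dominates $\V_\alpha$;
\item[(b)] $A_\phi(s)\ge\min\{1,\alpha/\Pi(s)\}$ for all $s\in(0,1]^K$;
\item[(c)] $\pi_\phi(f)\ge B_\alpha(f)$ for all $f$.
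\end{enumerate}
\end{theorem}

\begin{proof}
Fix $s$ and a cut $C$ with $q_C(s)=\Pi(s)$. Let $s'$ be $s$ with its coordinates in $C$ replaced by $1$. The box $(0,s')$ contains $(0,s)$ and has $1/\Pi(s)$ times its volume. It is a null box, so
\[
A_\psi(s)\le A_\psi(s')/\Pi(s)\le\alpha/\Pi(s).
\]
Also $A_\psi(s)\le1$, and (\ref{eq:mix}) gives the bound.

The test $\min\{1,\alpha/\Pi(s)\}\ind_{(0,s)}$ satisfies (\ref{eq:cond}) and attains the bound at the box $(0,s)$. Hence (a) implies (b) when all $s_k<1$, and by continuity for all $s$. Statement (b) implies (c) by (\ref{eq:mix}), and (c) implies (a) by the bound.
\end{proof}

For a chain the bound is a one-dimensional integral, whatever the value of $K$:
\begin{equation}\label{eq:B}
B_\alpha(f)=\alpha+\alpha\int_\alpha^1\frac{G_1(s)\cdots G_K(s)}{s^2}\,ds .
\end{equation}
In the Gaussian model $G_k$ is explicit by (\ref{eq:f}).

The bound also applies in the limit to the invariant, nearly similar Gaussian tests of \citet{vGvG}, whose null rejection probabilities lie in $[\alpha-\epsilon,\alpha]$. Any sequence of such tests with $\epsilon\to0$ has a weak* convergent subsequence, and the limit is invariant and similar. At each $\mu$, the limit of their envelope is therefore at most $B_\alpha$.

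\section{The New Mediation Test}

Throughout this section the hypothesis is a chain. Let $d_i(x)$ be the $i$th binary digit of $x\in(0,1)$, and define
\[
P=p_1\oplus\cdots\oplus p_K=\sum_{i\ge1}2^{-i}\bigl[\bigl(d_i(p_1)+\cdots+d_i(p_K)\bigr)\bmod 2\bigr].
\]
Write $\lceil x\rceil_2$ for the smallest number $2^j$, $j\in\mathbb Z$, that is at least $x$.

\begin{theorem}\label{th:main}
Let $K\ge1$ and $0<\alpha<1$, and let Assumption \ref{as} hold.
\begin{enumerate}
\item[(i)] Under $H_0$, $P$ is uniform on $(0,1)$.
\item[(ii)] For every $f$,
\[
\Pr\nolimits_f(P\le\alpha)\ \ge\ E\min\{1,\alpha/\lceil\Pi(S)\rceil_2\}\ \ge\ \max\{\alpha,\,B_{\alpha/2}(f)\}.
\]
The test $P\le\alpha$ is therefore unbiased and dominates $\V_{\alpha/2}$.
\item[(iii)] $P$ is symmetric in the links, and differs by at most $p_K$ from $p_1\oplus\cdots\oplus p_{K-1}$.
\item[(iv)] If $1/\alpha$ is a power of two, the test is admissible: any test in $\V_\alpha$ that is at least as powerful at every alternative equals it almost everywhere.
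\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:main}. The idea is that each digit of $p_k$ is more likely to be $0$ than $1$, given the earlier digits, and that addition modulo $2$ preserves such a bias. If all $p_k$ are below $2^{-j}$, then $P$ is stochastically smaller than a uniform variable on $(0,2^{-j})$. The test thus adapts to the scale of the weakest link without estimating it.

Since $B_{\alpha/2}\ge B_\alpha/2$, the test also has at least half the power of the best test at its own level. Part (iii) gives the dimensional coherence that \citet{vGvG} require: a link with overwhelming evidence drops out.

Part (ii) holds at all levels at once. If $Q$ is any valid $p$-value for the chain, then
\[
\Pr\nolimits_f(P/2\le t)\ge\Pr\nolimits_f(Q\le t)\qquad\text{for all } t \text{ and all } f .
\]
This carries over to the testing of many independent chains. Take a procedure, such as that of Benjamini and Hochberg, which rejects more when the $p$-values decrease. Applied to $P/2$, it makes stochastically at least as many discoveries as with any valid $p$-values, even ones tailored to each chain.

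\subsection{The Best Constant}

The grid of binary digits can be rescaled. For $w>0$ let $N_w$ be the test that rejects when the integers $\lfloor p_1/w\rfloor,\dots,\lfloor p_K/w\rfloor$ sum to zero under binary addition without carry. For $K=2$ it rejects when the two integers are equal. If $1/\alpha$ is an integer, $N_\alpha$ is then the exact test of \citet{vGvG} and \citet{MC}.

\begin{theorem}\label{th:const}
Consider a chain with $K\ge2$ links.
\begin{enumerate}
\item[(i)] $N_\alpha$ is valid at level $\alpha$, rejects whenever $\max_kp_k<\alpha$, and dominates $\V_{\alpha/2}$.
\item[(ii)] Let $W\in[1,2]$ be independent of the data, with $\Pr(W\ge w)=2/w-1$. The randomized test $N_{W\alpha}$ has size at most $(2\ln2)\alpha$ and dominates $\V_\alpha$.
\item[(iii)] If $\alpha\le2/3$, then
\[
\tfrac98\,\alpha\le\sigma(\alpha)\le(2\ln2)\,\alpha,
\]
with equality on the left when $K=2$.
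\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:const}. By (iii) no uniformly most powerful test exists in $\V_\alpha$. By (ii) the true envelope $\sup_{\psi\in\V_\alpha}\pi_\psi$ lies between $B_{\alpha/(2\ln2)}$ and $B_\alpha$, so (\ref{eq:B}) is accurate in all dimensions. At the $5\%$ level, one test matches the power of every $3.6\%$ test for chains of any length.

\section{Application: A Single Mediator}\label{sec:two}

The factor $9/8$ is driven by alternatives whose densities jump. Gaussian alternatives are smooth, and for them the exact test comes much closer to the bound. Let $n=1/\alpha$ be an integer and $I_j=(j\alpha,(j+1)\alpha)$.

\begin{theorem}\label{th:two}
For the chain with $K=2$,
\begin{align}
B_\alpha(f)&=F_1(\alpha)F_2(\alpha)+\alpha\int_\alpha^1f_1(p)f_2(p)\,dp,\label{eq:B2}\\
B_\alpha(f)-\pi_{N_\alpha}(f)&=\alpha^2\sum_{j=1}^{n-1}\operatorname{Cov}\bigl(f_1(X_j),f_2(X_j)\bigr),\label{eq:gap}
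\end{align}
where $X_j$ is uniform on $I_j$. In the Gaussian model with $\alpha=0.05$, the difference (\ref{eq:gap}) is less than $0.0014$ for every $(\mu_1,\mu_2)$.
\end{theorem}

The proof is in Appendix \ref{app:two}. No invariant similar $5\%$ test can therefore exceed the power of the exact test by $0.0014$ at any alternative.

Formula (\ref{eq:B2}) also explains the shape of the numerically optimized regions. Its first term is the power of the LR test. Its second term is the limiting power of a strip along the diagonal $p_1=p_2$ that carries mass $\alpha$ per unit of $p_1$ and shrinks to a line. A real test must spread this mass over a strip of width about $\alpha$, and (\ref{eq:gap}) is the cost of doing so.

\section{Higher Dimensions: Mediation Networks}

Let the links be the arrows of a directed acyclic graph. There is no operating pathway from $X$ to $Y$ if and only if all links in some minimal cut between them are absent. This is the hypothesis of Section 2. It also includes the partial conjunction hypotheses of \citet{BH} and the global null. Assumption \ref{as} now requires the statistics of all links to be independent, as with separate samples or orthogonal regressors.

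Define the \emph{width} of the hypothesis as $r=\max_{C\in\C}|C|$. A chain has width $1$, and $m$ parallel chains of any lengths have width $m$. Let $\Pi_2(p)$ be the second largest of the products $q_C(p)$, with $\Pi_2=0$ if there is only one cut. Consider the randomized test
\begin{equation}\label{eq:star}
\phi^\star(p)=\min\Bigl\{1,\frac{\alpha}{\Pi(p)}\Bigr\}\ \ind\bigl\{\Pi(p)\le e\,\max(\Pi_2(p),\alpha)\bigr\}.
\end{equation}
It rejects with probability inversely proportional to the product over the weakest cut, unless that cut stands out from the others by more than a factor $e$.

\begin{theorem}\label{th:net}
For every $K$, every family of cuts of width $r$ and every $\alpha\in(0,1)$,
\[
\Lambda_r(\alpha)\le\sigma(\alpha)\le2\Lambda_r(\alpha).
\]
The test $\phi^\star$ dominates $\V_\alpha$ and has size at most $2\Lambda_r(\alpha)$.
\end{theorem}

The proof is in Appendix \ref{app:net}. Its main step is a volume-preserving map which shows that the presence of other cuts, however many, never raises the null rejection probability above its value for a single cut of the same size.

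For a test at level $\alpha_0$, use (\ref{eq:star}) with $\alpha$ solving $2\Lambda_r(\alpha)=\alpha_0$. The price of not knowing the alternative is of order $\ln^{r-1}(1/\alpha)$. It remains bounded as $\alpha\to0$ if and only if the hypothesis is a chain.

The lower bound is attained for the global null. There Fisher's region $\{p_1\cdots p_K\le\alpha\}$ has size $\Lambda_K(\alpha)$ and satisfies Theorem \ref{th:env}(b), because $\Lambda_K(x)\ge x$. By Theorem \ref{th:const}(iii) the lower bound is not always attained, so the $2$ in Theorem \ref{th:net} cannot be replaced by $1$.

\section{Empirical Illustration}

Table \ref{tab} applies the tests to $t$-statistics reported by \citet{vGvG}. In the first row $\lfloor64p_k\rfloor$ equals $010$ and $011$ in binary. These sum to $001$, so $P$ lies between $1/64$ and $2/64$.

\begin{table}[h]
\centering
\begin{tabular}{lllll}
\hline
Channel & $|t|$-statistics & LR $p$-value & $P$ & $N_{0.05}$\\
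\hline
Gender roles, one year & 2.052, 1.941 & 0.052 & $[0.015,0.032]$ & accept\\
Union, via deference & 1.902, 1.838 & 0.066 & $[0.109,0.125]$ & reject\\
Union, via activism & 2.709, 7.120 & 0.007 & $0.007$ & reject\\
Union, via both & 1.902, 3.582, 7.120 & 0.057 & $[0.056,0.058]$ & accept\\
\hline
\end{tabular}
\caption{Tests for four mediation chains. Brackets enclose $P$.}\label{tab}
\end{table}

When one link is much weaker than the others, $P$ is close to the LR $p$-value. When two links are of similar strength the decision depends on the grid, as the first two rows show, so the version of the test must be fixed in advance. These regions are not monotone and are open to the objections of \citet{PW}. Lemma \ref{lem:mono} shows that this cannot be avoided by a nonrandomized test with a constant-factor guarantee.

\section{Conclusion}

The near optimality that \citet{vGvG} observed numerically for one mediator has a counterpart for chains of every length and at every level. One exact $p$-value is, up to a factor $2$, stochastically smallest among all valid $p$-values under every alternative. For general networks the price of not knowing the alternative is determined within a factor $2$ by the width alone.

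Three questions remain open. The exact constant for chains with $K\ge3$ is only known to lie in $[9/8,\,2\ln2]$. The lower bounds on $\sigma(\alpha)$ use non-Gaussian alternatives, and the price may be smaller when only Gaussian alternatives count. Finally, our comparison does not cover nonsimilar tests whose validity relies on normality, or tests that use the signs of the statistics.

\begin{appendices}

\section{Proof of Theorem \ref{th:main}}\label{app:main}

\begin{lemma}\label{lem:xor}
Let $X_1,\dots,X_K$ be independent with nonincreasing densities on $(0,1)$, and let $D_i=\sum_kd_i(X_k)\bmod2$. Then
\[
\Pr(D_1=\cdots=D_j=0)\ge2^{-j}\quad\text{and}\quad\Pr\Bigl(\sum_i2^{-i}D_i\le t\Bigr)\ge t
\]
for all $j\ge0$ and $t\in[0,1]$.
\end{lemma}

\begin{proof}
Let $\mathcal F_i$ be generated by the first $i$ digits of all the $X_k$. Given $\mathcal F_{i-1}$ the $X_k$ are independent, and each is confined to a dyadic interval. Its $i$th digit is $0$ on the left half of that interval, which has at least the probability of the right half. Hence
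\[
E\bigl[(-1)^{D_i}\mid\mathcal F_{i-1}\bigr]=\prod_kE\bigl[(-1)^{d_i(X_k)}\mid\mathcal F_{i-1}\bigr]\ge0 .
\]
It follows that $\rho_i=\Pr(D_i=1\mid D_1,\dots,D_{i-1})\le1/2$. Generate a copy of the sequence recursively by $D_i=\ind\{V_i\le\rho_i\}$, with independent uniform $V_i$. Then $D_i\le\ind\{V_i\le1/2\}$ for every $i$. The right-hand sides are the digits of a uniform variable, which gives both claims.
\end{proof}

(i) Suppose $p_k$ is uniform. Its digits are independent fair bits. Given the other $p$-values, the digits of $P$ are these bits with a fixed subset flipped, so $P$ is uniform.

(ii) Condition on $S=s$ and put $\lambda=\lceil\max_ks_k\rceil_2$. The variables $X_k=p_k/\lambda$ satisfy Lemma \ref{lem:xor}. Since $\lambda$ is a power of two, $P=\lambda(X_1\oplus\cdots\oplus X_K)$. Hence $\Pr(P\le\alpha\mid S=s)\ge\min\{1,\alpha/\lambda\}$. Now use $\lambda\le1$ and $\lambda<2\Pi(s)$, take expectations, and apply Theorem \ref{th:env}.

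(iii) Symmetry is clear. Adding $p_K$ flips exactly the digits $i$ with $d_i(p_K)=1$, which changes the value by at most $\sum_i2^{-i}d_i(p_K)=p_K$.

(iv) Divide $(0,1)^K$ into cubes of side $\alpha$, indexed by $a\in\{0,\dots,1/\alpha-1\}^K$. Up to a null set, the test $\phi$ rejects on the cubes with $a_1\oplus\cdots\oplus a_K=0$. A \emph{row} consists of the cubes obtained by varying one index. Each row contains exactly one rejected cube.

Let $\phi'\in\V_\alpha$ be at least as powerful, and put $\delta=\phi'-\phi$. Then $\delta\le0$ on rejected cubes and $\delta\ge0$ on the others. The integral of $\delta$ over any box is nonnegative, by continuity also for null boxes. Over a null box it is also nonpositive, by (i). By inclusion and exclusion, $\delta$ integrates to zero over every row.

Suppose $\delta$ does not vanish almost everywhere. Among the cubes on which it does not vanish, let $a$ be minimal in the coordinatewise order. Put $x=a_1\oplus\cdots\oplus a_K$.

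If $x=0$, the integral of $\delta$ over the box with corner $\alpha(a_1+1,\dots,a_K+1)$ equals its integral over cube $a$. This is negative, a contradiction.

If $x\ne0$, choose $k$ such that $a_k$ has a one in the leading digit of $x$. Then $a_k\oplus x<a_k$. So the rejected cube in the row through $a$ in direction $k$ precedes $a$, and $\delta$ vanishes on it. On the rest of that row $\delta\ge0$, with integral zero. Hence $\delta$ vanishes on cube $a$, again a contradiction. \qed

\section{Proof of Theorem \ref{th:const}}\label{app:const}

Given the other $p$-values, $N_w$ rejects for exactly one value of $\lfloor p_k/w\rfloor$. So it satisfies (\ref{eq:cond}) at level $w$. If $\Pi(s)\le2^jw$ for an integer $j\ge0$, then Lemma \ref{lem:xor} applied to $X_k=p_k/(2^jw)$ gives
\begin{equation}\label{eq:nim}
A_{N_w}(s)\ge2^{-j}.
\end{equation}

(i) If $\max_kp_k<\alpha$, all the integers are zero and $N_\alpha$ rejects. Take the smallest $j\ge0$ with $\Pi(s)\le2^j\alpha$. Then $2^{-j}\ge\min\{1,\alpha/(2\Pi(s))\}$, and Theorem \ref{th:env} applies.

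(ii) The size is at most $\alpha EW$, and $EW=1+\int_1^2(2/w-1)\,dw=2\ln2$. If $\Pi(s)\le\alpha$, the power at the box is $1$. Otherwise write $\Pi(s)=2^jx\alpha$ with $j\ge0$ and $1<x\le2$. Inequality (\ref{eq:nim}) holds with exponent $j$ if $W\ge x$, and with exponent $j+1$ in any case. The power at the box is therefore at least
\[
2^{-j-1}\bigl(1+\Pr(W\ge x)\bigr)=2^{-j}/x=\alpha/\Pi(s).
\]
This is condition (b) of Theorem \ref{th:env}.

(iii) The upper bound is (ii). For the lower bound let $\phi$ dominate $\V_\alpha$ and have size $\kappa\alpha$. Averaging $p_3,\dots,p_K$ over $(0,\alpha)$ gives a test of two links that has size at most $\kappa\alpha$ and still satisfies (b). So assume $K=2$, and use the coordinates $(x,y)=(p_1,p_2)/\alpha$.

By (b), $\phi=1$ almost everywhere on $(0,1)^2$. Validity at the null box $s=(\alpha,1)$ shows that the integral of $\phi$ over $\{x<1\}$ is at most $\kappa$. Its integral over $\{x<1<y\}$ is therefore at most $\kappa-1$, and the same holds for $\{y<1<x\}$. The integral of $\phi$ over $(0,3/2)^2$ is thus at most $1+2(\kappa-1)+1/4$. By (b) it is at least $(9/4)(2/3)=3/2$. Hence $\kappa\ge9/8$.

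For equality when $K=2$, let $m=\min(x,y)$ and $M=\max(x,y)$, and define
\[
\phi=\begin{cases}1,&M\le1,\\ (3/2-M)_+,&m\le1<M,\\ \ind\{M-m\le1/2\},&m>1.\end{cases}
\]
For $x\le1$ the integral over $y\in(0,\infty)$ is $1+1/8$. For $x>1$ it is
\[
(3/2-x)_++\min(x-1,1/2)+1/2=1 .
\]
By symmetry the size is at most $9\alpha/8$.

The integral of $\phi$ over $(0,z)^2$ equals $1$ at $z=1$. For $z>1$ it has derivative $2[(3/2-z)_++\min(z-1,1/2)]=1$, so it equals $z$. Now take a box with sides $z_1\le z_2$. Condition (b) requires an integral of at least $z_1\min(z_2,1)$. If $z_1\ge1$, the square $(0,z_1)^2$ supplies it. If $z_1<1$, the part of the box inside $(0,1)^2$ does. \qed

\section{Proof of Theorem \ref{th:two}}\label{app:two}

For a box with $s_1\le s_2$, the right-hand side of (\ref{eq:B2}) is
\[
\frac{\min(s_1,\alpha)\min(s_2,\alpha)+\alpha(s_1-\alpha)_+}{s_1s_2}=\min\{1,\alpha/s_2\}.
\]
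Both sides of (\ref{eq:B2}) are bilinear in $(f_1,f_2)$, so mixing over boxes proves the identity. The power of $N_\alpha$ is $\sum_{j=0}^{n-1}\int_{I_j}f_1\int_{I_j}f_2$, and subtraction gives (\ref{eq:gap}).

Now let $f$ be the density (\ref{eq:f}) with $\mu\ge0$. Write $t=t(p)$ and let $\varphi$ be the standard normal density. Then
\[
0\le-f'(p)=\frac{\mu\sinh(\mu t)e^{-\mu^2/2}}{2\varphi(t)}\le\frac{\mu e^{\mu t-\mu^2/2}}{4\varphi(t)} .
\]
The last numerator is largest at $\mu^*=(t+\sqrt{t^2+4})/2$, where it is at most $\mu^*e^{t^2/2}$. Further $p=2\Phi(-t)$, and
\[
\frac{\Phi(-t)}{\varphi(t)}\le\frac{2}{t+\sqrt{t^2+8/\pi}}
\]
by formula 7.1.13 of \citet{AS}. Together these give, for all $\mu$,
\[
-p^2f'(p)\le h(t):=\sqrt{\frac2\pi}\ \frac{t+\sqrt{t^2+4}}{\bigl(t+\sqrt{t^2+8/\pi}\bigr)^2}.
\]
The function $h$ is decreasing, since its logarithmic derivative is $(t^2+4)^{-1/2}-2(t^2+8/\pi)^{-1/2}<0$.

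Put $h_j=h(t((j+1)\alpha))$. For $p,p'\in I_j$ we have $|f(p)-f(p')|\le h_j|1/p-1/p'|$. A covariance is half the expected product of the differences between two independent copies. The $j$th term of (\ref{eq:gap}) is therefore at most $h_j^2v_j$, where
\[
v_j=\operatorname{Var}(\alpha/X_j)=\frac1{j(j+1)}-\ln^2\Bigl(1+\frac1j\Bigr)\le\frac1{12j^4}.
\]
The last inequality holds because $1/x$ has Lipschitz constant $j^{-2}$ on $(j,j+1)$.

Let $\alpha=0.05$. Since $t(0.10)>1.644$ and $t(0.25)>1.15$, we have $h_1<0.219$ and $h_2,h_3,h_4<0.285$. Every $h_j$ is at most $h(0)<0.627$. Also $v_1<0.01955$, $v_2+v_3+v_4<0.00305$ and $\sum_{j\ge5}v_j<0.0003$. The sum in (\ref{eq:gap}) is thus less than
\[
0.219^2(0.01955)+0.285^2(0.00305)+0.627^2(0.0003)<0.0014 .
\]
\qed

\section{Proof of Theorem \ref{th:net}}\label{app:net}

\subsection{Lower Bound}

Let $\phi$ dominate $\V_\alpha$. By Theorem \ref{th:env}(b), $\phi=1$ almost everywhere on each box with $\Pi(s)\le\alpha$. The set $\{\Pi(p)<\alpha\}$ is a countable union of such boxes.

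Take a cut $C$ with $r$ links. Let $p_k$ be uniform on $(0,1)$ for $k\in C$ and uniform on $(0,\alpha)$ otherwise. This law belongs to the null. Every other cut contains a link outside $C$, so its product is below $\alpha$. The rejection probability is therefore at least $\Pr(q_C<\alpha)=\Lambda_r(\alpha)$.

\subsection{Power}

Fix a box $(0,s)$ and put $\eta=\min\{1,\alpha/\Pi(s)\}$. We show that $A_{\phi^\star}(s)\ge\eta$. Where $\Pi(p)\le\alpha$ we have $\phi^\star=1\ge\eta$. Up to a null set, the rest of the box is the disjoint union of the sets
\[
R_C=\{p\in(0,s):\ q_C(p)>\alpha\ \text{ and }\ q_C(p)>q_{C'}(p)\text{ for all cuts }C'\ne C\}.
\]
It suffices to show that $\int_{R_C}(\phi^\star-\eta)\,dp\ge0$ for each $C$.

Choose $k\in C$, fix all other coordinates, and write $x=p_k$ and $q_C=ax$. Note that $as_k\le\Pi(s)$. Let $b$ be the maximum of $\alpha$ and of the products over the cuts that do not contain $k$. The comparison of $q_C$ with a cut that contains $k$ does not depend on $x$. So the section of $R_C$ is either empty or the interval $(x_0,s_k)$, where $x_0=b/a$.

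On this interval $\Pi=ax$ and $b\le\max(\Pi_2,\alpha)$. Hence $\phi^\star=\alpha/(ax)$ at its points with $x\le ex_0$. If $s_k\le ex_0$, then $\phi^\star\ge\alpha/\Pi(s)\ge\eta$ on the whole section. Otherwise
\[
\int_{x_0}^{s_k}\phi^\star\,dx\ \ge\ \int_{x_0}^{ex_0}\frac{\alpha}{ax}\,dx=\frac\alpha a\ \ge\ \frac{\alpha s_k}{\Pi(s)}\ \ge\ \eta\,(s_k-x_0).
\]
Integrating over the other coordinates proves the claim. By Theorem \ref{th:env}, $\phi^\star$ dominates $\V_\alpha$.

\subsection{Size}

Fix a cut $C$ with $m\le r$ links, and fix the coordinates outside $C$. We show that $\int\phi^\star\,dp_C\le2\Lambda_m(\alpha)$. Since $\Lambda_m\le\Lambda_r$, this suffices by (\ref{eq:cond}).

\medskip\noindent\textbf{Step 1: logarithmic coordinates.}
Let $q=q_C(p)$, and let $b$ now be the maximum of $\alpha$ and of the products over all other cuts. Then $\min\{1,\alpha/\Pi\}=\alpha/\max(q,b)$, and $\phi^\star=0$ if $q>eb$. Put $y_k=-\ln p_k$ for $k\in C$, $L=\ln(1/\alpha)$ and $g(y)=\ln(b/q)$. Since $dp_C=q\,dy$,
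\begin{equation}\label{eq:size}
\int\phi^\star\,dp_C\le\alpha\int_{\mathbb R_+^m}\omega(g(y))\,dy,\qquad
\omega(u)=\min(1,e^{-u})\,\ind\{u\ge-1\}.
\end{equation}
The function $g$ is the maximum of finitely many functions
\[
\ell_i(y)=\sum_{k\in J_i}y_k-c_i,\qquad \emptyset\ne J_i\subseteq C .
\]
The term $\ln(\alpha/q)$ gives $\ell_0$, with $J_0=C$ and $c_0=L$. Each other cut $C'$ gives a term with $J_i=C\setminus C'$, which is nonempty because no cut contains another.

\medskip\noindent\textbf{Step 2: a volume-preserving map.}
Let $E_i$ be the set of $y\in\mathbb R_+^m$ for which $i$ is the smallest index with $\ell_i(y)=g(y)$. Let $k_i=\min J_i$, and write $\mathbf e_k$ for the $k$th unit vector. Define
\[
\Theta(y)=y+\bigl(\ell_i(y)-\ell_0(y)\bigr)\mathbf e_{k_i},\qquad y\in E_i .
\]
The shift is nonnegative, so $\Theta$ maps $\mathbb R_+^m$ into itself. The shift does not involve $y_{k_i}$, so on each $E_i$ the map is a shear and preserves volume. By construction $\ell_0(\Theta(y))=g(y)$.

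The map is also injective. Suppose $\Theta(y)=\Theta(y')=z$ with $y\in E_i$ and $y'\in E_j$. Write $y=z-t\,\mathbf e_{k_i}$ and $y'=z-t'\mathbf e_{k_j}$ with $t,t'\ge0$, and put $u=\ell_0(z)=g(y)=g(y')$. Then $\ell_j(z)=u+t'$, so
\[
u\ge\ell_j(y)=u+t'-t\,\ind\{k_i\in J_j\}.
\]
Thus $t'\le t\,\ind\{k_i\in J_j\}$, and likewise $t\le t'\,\ind\{k_j\in J_i\}$. It follows that $t=t'$. If this value is zero, then $y=y'$. If it is positive, then $k_i\in J_j$ and $k_j\in J_i$. As each is the smallest element of its own set, $k_i=k_j$, and again $y=y'$.

\medskip\noindent\textbf{Step 3: the bound.}
The sets $\Theta(E_i)$ are disjoint, so changing variables in (\ref{eq:size}) gives
\begin{align*}
\int\phi^\star\,dp_C&\le\alpha\int_{\mathbb R_+^m}\omega\Bigl(\sum_kz_k-L\Bigr)dz\\
&=\int_{\sum z_k\ge L}e^{-\sum z_k}\,dz+\alpha\,\frac{L^m-(L-1)_+^m}{m!}\\
&\le\Lambda_m(\alpha)+\alpha\,\frac{L^{m-1}}{(m-1)!}\ \le\ 2\Lambda_m(\alpha).
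\end{align*}
This completes the proof. \qed

\end{appendices}

\end{document}
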